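\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{asu}{Assumption}
\newenvironment{Proof}{\par\medskip\noindent\textbf{Proof:}\ }{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gw}{gw}
\DeclareMathOperator{\diam}{diam}

\title{An error floor for sparse classifiers on well-separated classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the accuracy of L1- and Slope-regularized classifiers as two Gaussian classes with $k$-sparse means $\pm\mu$ move apart. Let $R$ be the test error, $R^*$ the Bayes error and $\rho=(k/n)\log(2ep/k)$. The worst case over $\mu$ obeys the law $R\log(R/R^*)\asymp\rho$, with constants that do not depend on the separation. The upper bound is achieved by a self-tuned Slope estimator, with hinge or logistic loss. The lower bound holds when $p$ is polynomially larger than $n$, for separations up to $\sqrt k$ divided by logarithmic factors. It applies simultaneously to every convex non-increasing loss and every regularization parameter. The test error therefore stalls at a polynomial level on problems where thresholding the class mean gives an exponentially small error. Moreover, the worst-case cosine between the best-tuned estimator and its target is $\min\{1,\sqrt{2\log(1/\rho)}/\|\mu\|_2\}+o(1)$ as $\rho\to0$. Past a sharp threshold, a stronger signal makes these estimators inconsistent.
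\end{abstract}

\section{Introduction}

The benchmark for estimating a $k$-sparse vector of $\R^p$ from $n$ observations is the squared error $\rho=(k/n)\log(2ep/k)$. In linear regression it is attained by the Lasso and by Slope \citep{bogdan,blt}. Bounds of this type were carried over to the hinge and logistic losses by \citet{peng}, \citet{acl} and \citet{ag}, among others. \citet{dedieu,dedieu2} treats Lipschitz losses with L1 or Slope regularization in a single framework, and states a squared error of order $\rho/\kappa^2$, where $\kappa$ is the curvature of the theoretical loss at its minimizer.

\citet{dedieu} tests these estimators on two Gaussian classes with means $\pm\mu$, where $\mu$ has $k$ entries equal to one. He tunes along the regularization path and reports the test error and the error on the direction of the minimizer. The distance between the class means in this experiment grows with $k$. For uncorrelated features, this places it out of reach of curvature bounds: orthogonally to $\mu$, the logistic curvature is at most the Bayes error, which is exponentially small in $\|\mu\|_2^2$. The bounds deteriorate as the problem becomes easier. We ask whether the estimators themselves deteriorate, even at the best point of their path.

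\medskip

The closest earlier result is due to \citet{efron}. In fixed dimension and without regularization, he showed that logistic regression loses efficiency against discriminant analysis as Gaussian classes separate. This says little about tuned estimators: with identity covariance, a large ridge penalty turns logistic regression into the efficient mean-difference rule. In high dimensions, fast rates are known for plug-in rules \citep{li,caizhang}, and \citet{prasad} compare upper bounds for generative and discriminative estimators. Another line of work draws the features from a single Gaussian and the labels from a possibly noisy halfspace \citep{genzel,matsumoto}. In that model, \citet{chinot} and \citet{stojanovic} analyze the maximum L1-margin classifier, which is one endpoint of the path, and the latter prove matching lower bounds. We know of no lower bound for the whole path on separated classes, and of no upper bound of order $\rho$ on the excess error of these estimators that is uniform in the separation.

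\medskip

\noindent\textbf{What this paper adds:} We prove both, and they match. The worst-case excess error of the best-tuned L1 or Slope classifier is of order
$$\frac{\rho}{\log(e+\rho/R^*)},$$
where $R^*$ is the Bayes error. Thresholding the class mean has excess error $O(\rho R^*)$. No convex non-increasing loss closes this gap, even if the loss and the tuning are chosen with knowledge of $\mu$. In the hard instance, one strong feature classifies almost every observation correctly. The fit then rests on the few remaining observations, and these are too few to tell weak features from noise. Related effects are known as gradient starvation in neural networks \citep{pezeshki} and as the tendency of the Lasso to keep one feature from a correlated group \citep{zouhastie}.

\medskip

Section~\ref{sec:framework} sets up the model and the estimators. Section~\ref{sec:main} states the two bounds and the two results behind them. Section~\ref{sec:below} describes two situations in which the floor disappears. The proofs are in the appendices.

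\section{General framework with a sorted L1 regularization}\label{sec:framework}

Throughout, $c$ and $C$ are positive universal constants, as are the constants implied by $\lesssim$ and $\asymp$. We write $Q$ for the standard Gaussian upper tail, and $x^\sharp$ for the non-increasing rearrangement of $(|x_j|)_j$.

\subsection{Gaussian classes}

\begin{asu}\label{asu:model}
Given the labels $y_i\in\{-1,1\}$, the observations $x_i\sim N(y_i\mu,I_p)$, $i=1,\ldots,n$, are independent. The mean has at most $k$ non-zero entries and $\Delta:=\|\mu\|_2\ge2$. In addition, $3\le n\le p$.
\end{asu}

The matrix with rows $y_ix_i^T$ is $X=\mathbf 1\mu^T+Z$, where $Z$ is standard Gaussian. Put $m(\beta)=\ip\mu\beta/\|\beta\|_2$ and $m(0)=0$. The test error of the rule $\mathrm{sign}\ip x\beta$ and the squared distance between $\beta/\|\beta\|_2$ and $\mu/\Delta$ are
$$R(\beta)=Q(m(\beta)),\qquad d(\beta)^2=2-2m(\beta)/\Delta .$$
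The Bayes error is $R^*=Q(\Delta)$. Both metrics are controlled by
$$\mathcal E(\beta)=R(\beta)\log\big(R(\beta)/R^*\big),$$
since Lemma~\ref{lem:scalar} gives, whenever $m(\beta)\ge0$,
\begin{equation}\label{eq:logratio}
\tfrac12\big(\Delta^2-m(\beta)^2\big)\le\log\big(R(\beta)/R^*\big)\le\Delta^2-m(\beta)^2 .
\end{equation}

\subsection{Monotone loss function}

\begin{asu}\label{asu:loss}
The loss $\ell:\R\to\R$ is convex and non-increasing.
\end{asu}

For weights $\lambda_1\ge\ldots\ge\lambda_p>0$, let $\Omega(\beta)=\sum_j\lambda_j\beta^\sharp_j$ and $\Lambda^2=\sum_{j\le k}\lambda_j^2$. Equal weights give the L1 norm. The weights $\lambda^S_j=\sqrt{\log(2ep/j)}$ give the Slope norm $|\cdot|_S$, for which $\Lambda^2\le2n\rho$. For $\eta>0$ we study the problem
\begin{equation}\label{eq:problem}
\min_{\beta\in\R^p}\ \frac1n\sum_{i=1}^n\ell\big(y_i\ip{x_i}\beta\big)+\eta\,\Omega(\beta).
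\end{equation}
A solution $\hat\beta$ comes with dual weights $\alpha_i\in-\partial\ell((X\hat\beta)_i)$ such that $X^T\alpha\in n\eta\,\partial\Omega(\hat\beta)$, that is,
\begin{equation}\label{eq:kkt}
\ip\alpha{X\gamma}\le n\eta\,\Omega(\gamma)\quad\text{for all }\gamma,\text{ with equality at }\gamma=\hat\beta .
\end{equation}
The dual weights are non-negative and ordered oppositely to the margins $(X\hat\beta)_i$. Their mean is denoted $\nu(\eta)$.

\paragraph{Example 1: Support Vector Machines.} Here $\ell(t)=(1-t)_+$. Summing $\alpha_i(1-(X\hat\beta)_i)=\ell((X\hat\beta)_i)$ and using \eqref{eq:kkt} shows that $\nu(\eta)$ is the optimal value of Problem~\eqref{eq:problem}. It is concave in $\eta$, hence continuous.

\paragraph{Example 2: Logistic Regression.} Here $\ell(t)=\log(1+e^{-t})$ and $\alpha_i=1/(1+e^{(X\hat\beta)_i})$. The vector $X\hat\beta$ is unique by strict convexity, and the solutions are locally bounded in $\eta$. Hence $\nu$ is again continuous.

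\medskip

In both examples, Jensen's inequality shows that the theoretical minimizer is a positive multiple of $\mu$. Thus $d(\beta)$ is the estimation error reported by \citet{dedieu}.

\subsection{A self-tuned regularization parameter}

For these two losses we fix a constant $A$ and take any root $\hat\eta>0$ of
\begin{equation}\label{eq:tuning}
n\eta^2=A^2\,\nu(\eta).
\end{equation}
We use this rule with $\lambda_p\ge1$. Then \eqref{eq:kkt} gives $\min\{1/2,\ \eta/\max_{ij}|X_{ij}|\}\le\nu(\eta)\le1$, so a root exists and can be located by bisection. The rule requires neither $k$ nor $\Delta$. It is modeled on the scaled Lasso of \citet{sunzhang}, with $\nu$ in place of the noise variance.

\section{Main results}\label{sec:main}

We begin with the upper bound.

\begin{theorem}\label{thm:upper}
There is a universal constant $A_0$ with the following property. Let Assumption~\ref{asu:model} hold, let $\ell$ be the hinge or the logistic loss, and let $\lambda_j\ge\lambda_j^S$ for all $j$. Fix $A\ge A_0$. With probability at least $1-C/p^2$, every solution $\hat\beta$ of Problem~\eqref{eq:problem} at a root of \eqref{eq:tuning} satisfies $m(\hat\beta)\ge0$ and
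$$\mathcal E(\hat\beta)\le CA^2\Lambda^2/n .$$
For $A=A_0$, this reads $\mathcal E(\hat\beta)\lesssim\rho$ for Slope, and also for the L1 weights $\lambda_j=\lambda_1^S$ when $p\ge k^2$.
\end{theorem}

No curvature constant appears, and no growth condition links $n$ to $k$ or $\Delta$. The next theorem shows that the bound cannot be improved by changing the loss or the tuning.

\begin{theorem}\label{thm:lower}
There is a universal constant $c_0>0$ with the following property. Let $K\ge1$, $n\ge3$, $\rho\le1$, $p\ge\max(n^2,k^4)$ and
$$2\le\Delta\le\frac{c_0\sqrt k}{K\log n}.$$
Then there is a $k$-sparse mean $\mu$ of norm $\Delta$ for which, with probability at least $1-C/n$,
$$\mathcal E(\hat\beta)\ge c\rho$$
holds simultaneously for all solutions $\hat\beta$ of Problem~\eqref{eq:problem}, over all losses satisfying Assumption~\ref{asu:loss}, all $\eta>0$, and all weights with $\lambda_1\le K\lambda_p$.
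\end{theorem}

One can take $K=1$ for L1 and $K=\sqrt{\log(2ep)}$ for Slope. Because the statement is simultaneous, it covers cross-validation and any other data-driven choice. It also covers the additional L1 constraint of \citet{dedieu}, whose multiplier adds the same amount to all the weights.

\begin{cor}\label{cor}
On the event of Theorem~\ref{thm:upper}, the self-tuned Slope estimator with $A=A_0$ satisfies:
\begin{enumerate}
\item[(i)] $R(\hat\beta)-R^*\lesssim\rho/\log(e+\rho/R^*)$;
\item[(ii)] $d(\hat\beta)^2\lesssim\rho/(\Delta^2R^*)$ when $R^*\ge\rho$;
\item[(iii)] $d(\hat\beta)^2\le2\big(1-\sqrt{2\log(1/\rho)}/\Delta\big)_++o(1)$ as $\rho\to0$, uniformly in $\Delta$.
\end{enumerate}
On the event of Theorem~\ref{thm:lower}, every solution satisfies the three reverse inequalities.
\end{cor}

By (ii), the worst-case squared direction error grows like $\rho\,e^{\Delta^2/2}/\Delta$ until the Bayes error falls to $\rho$. By (iii), uniform consistency in the range of Theorem~\ref{thm:lower} holds, as $\rho\to0$, if and only if
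$$\Delta^2\le(2+o(1))\log(1/\rho).$$
Far above this threshold, the whole path can be asymptotically orthogonal to its target, or point away from it. For instance, take $k=\lceil\sqrt n\rceil$, $p=n^3$ and $\Delta=n^{1/5}$. Then every L1 and Slope classifier has test error at least $n^{-9/10}$ for large $n$, whereas the estimator of Proposition~\ref{prop:ridge} below has error at most $\exp(-n^{2/5}/2)$.

\subsection{A bound for ordered margins}

For a probability vector $w\in\R^n$, consider the average of the margins that puts the largest weights on the smallest margins:
$$\Psi_w(\gamma)=\min_\pi\ip{w^\pi}{X\gamma},$$
where $w^\pi$ ranges over the permutations of $w$. Let $\chi_r$ be the expected $r$-th largest of $n$ independent standard Gaussians, and put $u_w=\sum_rw^\sharp_r\chi_r$. By \eqref{eq:kkt}, every non-zero solution maximizes some ratio $\Psi_w/\Omega$. For the hinge loss this is the link between SVMs and conditional value-at-risk \citep{takeda}.

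\begin{theorem}\label{thm:ordered}
Let Assumption~\ref{asu:model} hold and let $\lambda_j\ge\lambda_j^S$ for all $j$. With probability at least $1-C/p^2$, the following holds for every probability vector $w$ and every $\tau\ge A_0\|w\|_\infty^{1/2}$ such that $\Psi_w\le\tau\Omega$ on $\R^p$. First, $\Delta\le u_w+2\tau\Lambda$. Second, if $\beta\ne0$ and $\Psi_w(\beta)=\tau\Omega(\beta)$, then
$$m(\beta)\ge u_w+\tau\lambda_1^S/2\qquad\text{and}\qquad\Delta^2-m(\beta)^2\le36\,\tau^2\Lambda^2 .$$
\end{theorem}

Appendix~\ref{app:ordered} contains the proof. This result takes the place of restricted strong convexity. The mean of $\Psi_w(\gamma)$ is $\ip\mu\gamma-u_w\|\gamma\|_2$, so the curvature comes from the Euclidean norm whatever the loss.

\subsection{One strong feature and many weak ones}\label{sec:instance}

Fix a small universal constant $\varepsilon\in(0,1/10)$. Define $b,D>0$ by
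\begin{equation}\label{eq:instance}
D^2+b^2=\Delta^2,\qquad b^2Q(D)=\varepsilon\rho .
\end{equation}
This is possible because $b^2Q(D)$ increases from $0$ to $\Delta^2/2$ as $b$ runs over $[0,\Delta]$. The hard mean is
$$\mu=(D,\underbrace{\delta,\ldots,\delta}_{k-1},0,\ldots,0),\qquad\delta=b/\sqrt{k-1}.$$
The first feature alone achieves $m=D$ and misclassifies about $nQ(D)$ observations. On that many observations, $\delta$ is below the noise level $\sqrt{\log p/(nQ(D))}$.

\begin{theorem}\label{thm:weak}
Under the conditions of Theorem~\ref{thm:lower} and for this mean, with probability at least $1-C/n$, all the solutions considered there satisfy
$$m(\hat\beta)\le m_0:=\sqrt{D^2+\min(1,b^2)/4}.$$
\end{theorem}

Appendix~\ref{app:weak} contains the proof. The difficulty is that the dual weights depend on all the features, and that an under-regularized solution obeys no cone condition. We show instead that the dual weights lie in a set of small Gaussian width determined by the first feature.

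\subsection{Deriving Theorems~\ref{thm:upper} and~\ref{thm:lower} and Corollary~\ref{cor}}

Under the tuning \eqref{eq:tuning}, Theorem~\ref{thm:ordered} bounds $\log(R(\hat\beta)/R^*)$ by $36A^2\Lambda^2/(n\nu(\hat\eta))$. Appendix~\ref{app:upper} shows that $R(\hat\beta)\lesssim\nu(\hat\eta)$, and Theorem~\ref{thm:upper} is the product of these two bounds.

For Theorem~\ref{thm:lower}, Lemma~\ref{lem:scalar}(i) gives $Q(m_0)\ge e^{-1/4}Q(D)$ and $\log(Q(m_0)/R^*)\ge3b^2/8$. Theorem~\ref{thm:weak} and \eqref{eq:instance} then yield $\mathcal E(\hat\beta)\ge\varepsilon\rho/4$. Corollary~\ref{cor} is derived in Appendix~\ref{app:rest}.

\section{Error bounds below the floor}\label{sec:below}

Both results of this section are proved in Appendix~\ref{app:rest}.

\subsection{Adding an L2 regularization}

A ridge term removes the floor, even with the hinge loss. When that term is large, the doubly regularized SVM \citep{wzz} reduces to a shrunken centroid rule \citep{tibshirani}. The following bound is a standard computation, which we include as the benchmark for Theorem~\ref{thm:lower}.

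\begin{prop}\label{prop:ridge}
Let Assumption~\ref{asu:model} hold with $\rho\le1/(8A_0^2)$. In Problem~\eqref{eq:problem}, take the hinge loss, the Slope norm and $\eta=A_0/\sqrt n$, and add $\eta'\|\beta\|_2^2/2$ to the objective. With probability at least $1-C/p^2$, the solution satisfies $R(\hat\beta)-R^*\lesssim\rho R^*$ for all large enough $\eta'$.
\end{prop}

\subsection{Exact recovery for Slope on flat means}

The mean simulated by \citet{dedieu} points to a vertex of the Slope ball. For such means Slope has no excess error at all. This is a classification counterpart of pattern recovery in regression \citep{pattern}.

\begin{prop}\label{prop:flat}
Let Assumption~\ref{asu:model} hold, and let $\mu$ have exactly $k$ non-zero entries, all of the same modulus. Take the hinge or logistic loss, the Slope norm and $A=\max\{A_0,25\log(2ep)\}$ in \eqref{eq:tuning}. If $\Delta^2>16A^2\rho$, then $d(\hat\beta)=0$ with probability at least $1-C/p^2$.
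\end{prop}

For entries equal to one, $n\ge C\log^3p$ observations suffice, whatever $k$ is. A flat mean is thus a best case for Slope. The simulations of \citet{dedieu} also give the features a common correlation of $0.1$; correlated features are not covered by our results.

\begin{thebibliography}{99}\small
\bibitem[Abramovich and Grinshtein(2019)]{ag} F.~Abramovich and V.~Grinshtein. High-dimensional classification by sparse logistic regression. \emph{IEEE Trans. Inform. Theory}, 65, 2019.
\bibitem[Alquier et~al.(2019)]{acl} P.~Alquier, V.~Cottet and G.~Lecu\'e. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. \emph{Ann. Statist.}, 47, 2019.
\bibitem[Bartl and Mendelson(2025)]{bartl} D.~Bartl and S.~Mendelson. Structure preservation via the Wasserstein distance. \emph{J. Funct. Anal.}, 2025.
\bibitem[Bellec et~al.(2018)]{blt} P.~Bellec, G.~Lecu\'e and A.~Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.}, 46, 2018.
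\bibitem[Bogdan et~al.(2015)]{bogdan} M.~Bogdan, E.~van den Berg, C.~Sabatti, W.~Su and E.~Cand\`es. SLOPE: adaptive variable selection via convex optimization. \emph{Ann. Appl. Stat.}, 9, 2015.
\bibitem[Bogdan et~al.(2022)]{pattern} M.~Bogdan, X.~Dupuis, P.~Graczyk, B.~Ko{\l}odziejek, T.~Skalski, P.~Tardivel and M.~Wilczy\'nski. Pattern recovery by SLOPE. arXiv:2203.12086, 2022.
\bibitem[Cai and Zhang(2019)]{caizhang} T.~Cai and L.~Zhang. High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. \emph{J. R. Stat. Soc. B}, 81, 2019.
\bibitem[Chinot et~al.(2021)]{chinot} G.~Chinot, F.~Kuchelmeister, M.~L\"offler and S.~van de Geer. AdaBoost and robust one-bit compressed sensing. arXiv:2105.02083, 2021.
\bibitem[Dedieu(2018)]{dedieu} A.~Dedieu. Error bounds for sparse classifiers in high-dimensions. arXiv:1810.03081, 2018.
\bibitem[Dedieu(2019)]{dedieu2} A.~Dedieu. Improved error rates for sparse (group) learning with Lipschitz loss functions. arXiv:1910.08880, 2019.
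\bibitem[Efron(1975)]{efron} B.~Efron. The efficiency of logistic regression compared to normal discriminant analysis. \emph{J. Amer. Statist. Assoc.}, 70, 1975.
\bibitem[Genzel and Stollenwerk(2018)]{genzel} M.~Genzel and A.~Stollenwerk. Robust 1-bit compressed sensing via hinge loss minimization. arXiv:1804.04846, 2018.
\bibitem[Li et~al.(2015)]{li} T.~Li, A.~Prasad and P.~Ravikumar. Fast classification rates for high-dimensional Gaussian generative models. \emph{NeurIPS}, 2015.
\bibitem[Matsumoto and Mazumdar(2025)]{matsumoto} N.~Matsumoto and A.~Mazumdar. Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. arXiv:2502.18393, 2025.
\bibitem[Peng et~al.(2016)]{peng} B.~Peng, L.~Wang and Y.~Wu. An error bound for L1-norm support vector machine coefficients in ultra-high dimension. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem[Pezeshki et~al.(2021)]{pezeshki} M.~Pezeshki, S.-O.~Kaba, Y.~Bengio, A.~Courville, D.~Precup and G.~Lajoie. Gradient starvation: a learning proclivity in neural networks. \emph{NeurIPS}, 2021.
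\bibitem[Prasad et~al.(2017)]{prasad} A.~Prasad, A.~Niculescu-Mizil and P.~Ravikumar. On separability of loss functions, and revisiting discriminative vs generative models. \emph{NeurIPS}, 2017.
\bibitem[Schechtman(2006)]{schechtman} G.~Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. \emph{Adv. Math.}, 200, 2006.
\bibitem[Stojanovic et~al.(2022)]{stojanovic} S.~Stojanovic, K.~Donhauser and F.~Yang. Tight bounds for maximum $\ell_1$-margin classifiers. arXiv:2212.03783, 2022.
\bibitem[Sun and Zhang(2012)]{sunzhang} T.~Sun and C.-H.~Zhang. Scaled sparse linear regression. \emph{Biometrika}, 99, 2012.
\bibitem[Takeda and Sugiyama(2008)]{takeda} A.~Takeda and M.~Sugiyama. $\nu$-support vector machine as conditional value-at-risk minimization. \emph{ICML}, 2008.
\bibitem[Tibshirani et~al.(2002)]{tibshirani} R.~Tibshirani, T.~Hastie, B.~Narasimhan and G.~Chu. Diagnosis of multiple cancer types by shrunken centroids of gene expression. \emph{Proc. Natl. Acad. Sci.}, 99, 2002.
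\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, first edition, 2018.
\bibitem[Wang et~al.(2006)]{wzz} L.~Wang, J.~Zhu and H.~Zou. The doubly regularized support vector machine. \emph{Statist. Sinica}, 16, 2006.
\bibitem[Zou and Hastie(2005)]{zouhastie} H.~Zou and T.~Hastie. Regularization and variable selection via the elastic net. \emph{J. R. Stat. Soc. B}, 67, 2005.
\end{thebibliography}

\appendix

\section{Preliminary results}

The first three lemmas are known. We prove them in the form we need.

\begin{lemma}\label{lem:scalar}
(i) For $0\le x\le y$, \ $\frac12(y^2-x^2)\le\log\big(Q(x)/Q(y)\big)\le\frac12(y^2-x^2)+y-x$.

(ii) For $1\le r\le n$, \ $r-1\le nQ(\chi_r)\le r$.

(iii) A standard Gaussian vector $\xi\in\R^d$ satisfies $\E\|\xi^\sharp-\E\xi^\sharp\|_2^2\le\pi\log(ed)$.
\end{lemma}

\begin{Proof}
For (i), integrate the bounds $s\le-Q'(s)/Q(s)\le s+1$, valid for $s\ge0$.

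For (ii), the function $1/(1-Q)$ is convex, and its mean at the $r$-th largest Gaussian is $n/(n-r)$ for $r<n$. Jensen's inequality gives the upper bound, which is trivial for $r=n$. The lower bound follows from $\chi_r=-\chi_{n+1-r}$.

For (iii), the hazard rate of $|\xi_1|$ is at least $\sqrt{2/\pi}$. So $|\xi_1|$ is an increasing $\sqrt{\pi/2}$-Lipschitz function of an exponential variable. The $j$-th largest of $d$ independent exponentials has variance $\sum_{i=j}^di^{-2}\le2/j$. Hence $\mathrm{Var}(\xi_j^\sharp)\le\pi/j$.
\end{Proof}

Let $\gw(T)=\E\sup_{x\in T}\ip\xi x$ denote the Gaussian width. The next lemma goes back to \citet{schechtman}.

\begin{lemma}\label{lem:dev}
Let $G$ be a standard Gaussian matrix, $F$ an $L$-Lipschitz function, and $Y(x)=F(Gx)-\E F(Gx)$. Let $T$ be bounded. Assume that $T$ lies in the unit sphere or that $F$ is positively homogeneous. Then $\|Y(x)-Y(x')\|_{\psi_2}\le CL\|x-x'\|_2$ on $T$, and with probability at least $1-2e^{-s^2}$,
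$$\sup_{x,x'\in T}|Y(x)-Y(x')|\le CL\big(\gw(T)+s\diam T\big).$$
\end{lemma}

\begin{Proof}
Consider first unit vectors. By approximation we may take $F$ smooth. Along a unit-speed great circle $x(\omega)$, the derivative of $F(Gx(\omega))$ is $\ip{\nabla F(Gx(\omega))}{G\dot x(\omega)}$, and $G\dot x(\omega)$ is independent of $Gx(\omega)$. Its $\psi_2$ norm is therefore at most $CL$. Integrating along the arc gives the increment bound.

For homogeneous $F$ and $0<\|x\|_2\le\|x'\|_2$, let $\bar x,\bar x'$ be the normalized vectors. Then
$$Y(x)-Y(x')=\|x\|_2\big(Y(\bar x)-Y(\bar x')\big)+\big(\|x\|_2-\|x'\|_2\big)Y(\bar x').$$
Here $\|x\|_2\|\bar x-\bar x'\|_2\le\|x-x'\|_2$, and $\|Y(\bar x')\|_{\psi_2}\le CL$ by Gaussian concentration, which also covers $x=0$.

The supremum bound holds for every centered process with such increments, by generic chaining and Talagrand's majorizing measure theorem \citep[Theorems 8.5.5 and 8.6.1]{vershynin}.
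\end{Proof}

The following properties of sorted L1 norms are used in the analysis of \citet{blt}.

\begin{lemma}\label{lem:slope}
(i) We have $|\gamma|_S\ge\lambda_1^S\|\gamma\|_2$, and the unit ball $B_S$ of $|\cdot|_S$ satisfies $\gw(B_S)\le C$.

(ii) If $v$ is $k$-sparse, then $\Omega(v+h)-\Omega(v)\ge\Omega(h)-2\Lambda\|h\|_2$ for all $h$.
\end{lemma}

\begin{Proof}
(i) The vector $\gamma^\sharp$ is a non-negative combination of the vectors $(1,\ldots,1,0,\ldots,0)$, and $|\cdot|_S$ is additive on such combinations. The vector with $j$ ones has Slope norm at least $j\lambda^S_j\ge\sqrt j\,\lambda_1^S$, so the triangle inequality gives the first claim. Next, $\Xi=p^{-1}\sum_je^{\xi_j^2/4}\ge1$ has mean $\sqrt2$, and $(\xi^\sharp_j)^2\le4\log(p\,\Xi/j)$. Thus $\gw(B_S)\le\E\max_j\xi_j^\sharp/\lambda_j^S\le C$.

(ii) Assign the first $k$ weights to a set of size $k$ containing the support of $v$, in the order of $|v|$. Assign the others to its complement, in the order of $|h|$. This gives $\Omega(v+h)\ge\Omega(v)-\Lambda\|h\|_2+\sum_{j>k}\lambda_jh_j^\sharp$. The last sum is at least $\Omega(h)-\Lambda\|h\|_2$.
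\end{Proof}

Let $S_r(x)$ be the sum of the $r$ largest entries of $x\in\R^n$. It is $\sqrt r$-Lipschitz and positively homogeneous, with Gaussian mean $s_r=\chi_1+\ldots+\chi_r\ge0$. From now on, $v=\mu/\Delta$ and
$$Y_r(\gamma)=S_r(-Z\gamma)-s_r\|\gamma\|_2 .$$

\begin{lemma}\label{lem:event}
Under Assumption~\ref{asu:model}, there is a universal $C_0$ such that, with probability at least $1-C/p^2$, for all $r\le n$:
\begin{align}
|Y_r(\gamma)|&\le C_0\sqrt r\,|\gamma|_S&&\text{for all }\gamma,\label{eq:global}\\
|Y_r(v+h)-Y_r(v)|&\le C_0\sqrt r\,|h|_S&&\text{for all }h\text{ with }|h|_S\ge1/n.\label{eq:local}
\end{align}
\end{lemma}

\begin{Proof}
Apply Lemma~\ref{lem:dev} with $s=2\lambda_1^S$. Lemma~\ref{lem:slope} gives $\gw(B_S)+s\diam B_S\le C$. Taking $T=B_S$ proves \eqref{eq:global} by homogeneity, and hence \eqref{eq:local} for $|h|_S\ge|v|_S$. For the remaining $h$, take $T=v+2^jB_S$ for the $O(\log p)$ radii $2^j\in[1/n,2|v|_S]$. The total failure probability is at most $Cn(2ep)^{-4}\log p$.
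\end{Proof}

We set $A_0=\max(4,3C_0)$.

\section{Proof of Theorem~\ref{thm:ordered}}\label{app:ordered}

\begin{Proof}
We work on the event of Lemma~\ref{lem:event}, and note that $|\cdot|_S\le\Omega$. Put $d_r=w_r^\sharp-w^\sharp_{r+1}\ge0$, with $w^\sharp_{n+1}=0$. Then $\sum_rrd_r=1$ and $\sum_rd_r=\|w\|_\infty$. By Cauchy--Schwarz,
\begin{equation}\label{eq:dr}
\sum_rd_r\sqrt r\le\|w\|_\infty^{1/2}\le\tau/(3C_0).
\end{equation}
Also $u_w=\sum_rd_rs_r\in[0,\sqrt{2\log n}]$, and
\begin{equation}\label{eq:psi}
\Psi_w(\gamma)=\ip\mu\gamma-u_w\|\gamma\|_2-\sum_rd_rY_r(\gamma).
\end{equation}

\paragraph{Step 1:} By \eqref{eq:global} and \eqref{eq:dr}, the last sum in \eqref{eq:psi} is at most $\tau\Omega(\gamma)/2$ in modulus. At $\gamma=v$ we have $\Omega(v)\le\Lambda$, so $\Delta-u_w\le2\tau\Lambda$. At $\gamma=\beta$ we obtain
$$\ip\mu\beta-u_w\|\beta\|_2\ge\tau\Omega(\beta)/2\ge\tau\lambda_1^S\|\beta\|_2/2 .$$
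This proves the first two claims.

\paragraph{Step 2:} Since $m(\beta)>0$, we can rescale so that $\beta=v+h$ with $h\perp v$. Write $\|h\|_2=\tan\vartheta$ with $\vartheta\in[0,\pi/2)$. Then $\Delta^2-m(\beta)^2=\Delta^2\sin^2\vartheta$.

If $|h|_S\ge1/n$, then Lemma~\ref{lem:slope}(ii), \eqref{eq:local} and \eqref{eq:psi} give
$$\tau\Omega(h)-2\tau\Lambda\|h\|_2\le\Psi_w(v+h)-\Psi_w(v)\le-u_w\Big(\sqrt{1+\|h\|_2^2}-1\Big)+\tau\Omega(h).$$
Hence $u_w\tan(\vartheta/2)\le2\tau\Lambda$, and so $u_w\sin\vartheta\le4\tau\Lambda$. If $|h|_S<1/n$, the same bound holds because $u_w\sin\vartheta\le\sqrt{2\log n}/n\le n^{-1/2}\le\tau$. In both cases,
$$\Delta\sin\vartheta\le u_w\sin\vartheta+(\Delta-u_w)_+\le6\tau\Lambda .$$
\end{Proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{Proof}
We work on the event of Lemma~\ref{lem:event}. Put $N=\sum_i\alpha_i=n\nu(\hat\eta)$ and $\tau=n\hat\eta/N=A/\sqrt N$.

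\paragraph{Step 1: Choice of $w$.} For the logistic loss, take $w=\alpha/N$. For the hinge loss, take $w=(1,\ldots,1,N-\lfloor N\rfloor,0,\ldots,0)/N$, with $\lfloor N\rfloor$ ones. In the latter case, $N\Psi_w(\gamma)$ is the minimum of $\ip{\alpha'}{X\gamma}$ over $\alpha'\in[0,1]^n$ with sum $N$. At $\gamma=\hat\beta$ this minimum is attained by $\alpha$, which equals $1$ on margins below $1$ and $0$ on margins above $1$.

In both cases $\|w\|_\infty\le1/N$, and \eqref{eq:kkt} gives $\Psi_w\le\tau\Omega$ with equality at $\hat\beta$. Theorem~\ref{thm:ordered} yields $m(\hat\beta)\ge0$ and $\Delta^2-m(\hat\beta)^2\le36A^2\Lambda^2/N$. This includes $\hat\beta=0$, where $w$ is uniform and $u_w=0$. By \eqref{eq:logratio}, it remains to prove
\begin{equation}\label{eq:goal}
nR(\hat\beta)\le CN .
\end{equation}

\paragraph{Step 2: Degenerate cases and the hinge loss.} If $\hat\beta=0$, then $N\ge n/2$ and \eqref{eq:goal} holds. If $N<1$, then $\tau>4$, and $m(\hat\beta)\ge\tau\lambda_1^S/2$ gives
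$$nR(\hat\beta)\le n(2ep)^{-\tau^2/8}\le e^{-\tau^2/16}\le16/\tau^2\le N .$$
So assume $\hat\beta\neq0$ and $N\ge1$. For the hinge loss, $m(\hat\beta)\ge u_w\ge\chi_{\lceil N\rceil}$. Lemma~\ref{lem:scalar}(ii) then gives $nR(\hat\beta)\le\lceil N\rceil\le2N$.

\paragraph{Step 3: Counting margins for the logistic loss.} Label the observations so that the margins $t_i=(X\hat\beta)_i$ increase. Their weighted mean is $\bar t=\sum_i\alpha_it_i/N=\tau\Omega(\hat\beta)$. Put $B=2+\bar t$. Define the empirical and theoretical counts
$$\hat P(x)=\#\{i:t_i\le x\},\qquad P(x)=nQ\big(m(\hat\beta)-x/\|\hat\beta\|_2\big),$$
so that $P(0)=nR(\hat\beta)$. The increasing numbers $o_i=\ip\mu{\hat\beta}-\chi_i\|\hat\beta\|_2$ satisfy $i-1\le P(o_i)\le i$ by Lemma~\ref{lem:scalar}(ii).

For $r\ge NB^2$, inequality \eqref{eq:global} gives
$$\Big|\sum_{i\le r}(t_i-o_i)\Big|=|Y_r(\hat\beta)|\le\frac{C_0}A\sqrt{rN}\,\bar t\le\frac r3 .$$
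If also $2r\le n$, we get $|\sum_{r<i\le2r}(t_i-o_i)|\le r$. Therefore $t_{r+1}\le o_{2r}+1$ and $o_{r+1}\le t_{2r}+1$. Use the first inequality with $r=\lfloor P(x)/2\rfloor$ when $P(x)\ge4NB^2$, and the second with $r=\lfloor\hat P(x)/2\rfloor$ when $\hat P(x)\ge4NB^2$. This shows that, for all $x$,
\begin{equation}\label{eq:counts}
P(x)\le4NB^2+4\hat P(x+1),\qquad\hat P(x)\le4NB^2+4P(x+1).
\end{equation}
Since $\alpha_i=1/(1+e^{t_i})$, we have $\hat P(x)\le2Ne^x$ for $x\ge0$. Hence
\begin{equation}\label{eq:P}
P(x)\le N(4B^2+22e^x),\qquad x\ge0 .
\end{equation}

\paragraph{Step 4: Bounding $B$.} Let $x_1=2\log B>1$. By \eqref{eq:P}, $P(x_1)e^{-x_1}\le26N$. If $P(0)\le26eN$, then \eqref{eq:goal} holds. Otherwise the concave function $\log P(x)-x$ drops by at least $1$ between $0$ and $x_1$, so that
$$P(x)e^{-x}\le26N e^{-(x-x_1)/x_1},\qquad x\ge x_1 .$$
Now use $\alpha_i\le e^{-t_i}$, the inequality $te^{-t}\le\int_t^\infty xe^{-x}dx$, and the second bound in \eqref{eq:counts}:
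$$N\bar t\le Nx_1+\sum_{t_i>x_1}t_ie^{-t_i}\le Nx_1+\int_{x_1}^\infty\hat P(x)\,xe^{-x}\,dx\le CNx_1^2 .$$
Thus $B\le C\log^2B$, which forces $B\le C$. Inequality \eqref{eq:P} at $x=0$ gives \eqref{eq:goal}.
\end{Proof}

\section{Proof of Theorem~\ref{thm:weak}}\label{app:weak}

\begin{Proof}
The constants $C$ below depend on neither $\varepsilon$ nor $c_0$. We choose $\varepsilon$ small first, and then $c_0\le\sqrt\varepsilon$ small. Since $k\ge4/c_0^2$, both $k$ and $p$ may be assumed large.

Put $N=nQ(D)$ and $b_1=\min(1,b)$. The hypotheses and \eqref{eq:instance} give
\begin{equation}\label{eq:params}
\delta^2N\le2\varepsilon\log p,\qquad\delta K\log n\le2c_0b_1,\qquad N\ge\log^2n,\qquad\tfrac32\le D\le\sqrt{2\log n}.
\end{equation}
The first bound uses $n\rho\le k\log p$. The second uses $b\le\Delta b_1$. The third uses $N=\varepsilon n\rho/b^2\ge\varepsilon k/\Delta^2$, and it implies the upper bound on $D$. Finally, $D<3/2$ would give $b^2Q(D)>1/10$.

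Write $Z=(\zeta,G)$, where $\zeta$ is the first column. Write $\mu=(D,\mu')$, and let $T$ be the support of $\mu'$.

\paragraph{Step 1: Consequences of optimality.} The zero solution satisfies the theorem, so let $\hat\beta=(\beta_1,h)\ne0$. Then $\alpha\neq0$ by \eqref{eq:kkt}. Put $a=\alpha/\|\alpha\|_2\ge0$ and $X^Ta=(g_0,g)$, so that
$$g_0=D\|a\|_1+\ip a\zeta,\qquad g=\|a\|_1\mu'+G^Ta .$$
We use only the following three properties. This is why the result is uniform over losses, weights and $\eta$.
\begin{enumerate}
\item[(a)] Among its permutations, $a$ minimizes $\ip a{X\hat\beta}$.
\item[(b)] We have $\ip gh=\ip{g^\sharp}{h^\sharp}$, and $|g_i|>|g_j|$ implies $|h_i|\ge|h_j|$.
\item[(c)] If $h_j\ne0$, then $|g_j|\ge g_0/K$.
\end{enumerate}
Property (a) is the ordering of the dual weights. Property (b) follows by applying \eqref{eq:kkt} to signed permutations of $h$. For (c), the entries of a subgradient of $\Omega$ are at most $\lambda_1$ in modulus. On the support they are at least $\lambda_p$ in modulus, because $\Omega-\lambda_p\|\cdot\|_1$ is convex and invariant under sign changes.

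\paragraph{Step 2: Weights that nearly cancel the first feature.} The set
$$\mathcal B=\big\{a\ge0:\ \|a\|_2=1,\ D\|a\|_1+\ip a\zeta\le\|a\|_1/D\big\}$$
depends only on $\zeta$. Let $a^\circ$ be the permutation of $a$ ordered oppositely to $\zeta$, and put $E(a)=\ip{a-a^\circ}\zeta\ge0$. If $a\in\mathcal B$, then $a^\circ\in\mathcal B$ and $E(a^\circ)=0$.

Let $q=D-2/D>0$ and $V=\|(-\zeta-q\mathbf 1)_+\|_2$. By Lemma~\ref{lem:scalar}(i),
$$\E V^2=n\int_0^\infty2xQ(q+x)\,dx\le nQ(q)\int_0^\infty2xe^{-qx-x^2/2}\,dx\le CN/D^2 .$$
Gaussian concentration and \eqref{eq:params} give $V\le\E V+\sqrt{2\log n}\le C\sqrt N/D$, with probability at least $1-1/n$. For $a\in\mathcal B$,
$$(q+1/D)\|a\|_1\le\ip a{-\zeta}\le\ip{a^\circ}{-\zeta}\le q\|a\|_1+V .$$
Let $H_a(x)=\max_\pi\ip{a^\pi}x$. For a standard Gaussian $\xi$ we have likewise $\E_\xi H_a(\xi)\le q\|a\|_1+\E V$. Consequently, on $\mathcal B$,
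\begin{equation}\label{eq:B}
\|a\|_1\le C\sqrt N,\qquad E(a)\le C\sqrt N/D,\qquad\E_\xi H_a(\xi)\le CD\sqrt N .
\end{equation}

\paragraph{Step 3: A width bound.} For dyadic $\theta\in[1/n,C]$, let $\mathcal B_\theta=\{a\in\mathcal B:E(a)\le\theta^2D\sqrt N\}$. By \eqref{eq:B}, these $O(\log n)$ sets cover $\mathcal B$. Take $\xi$ independent of $\zeta$, and define
$$\Xi_\theta=\max_{r\le n}\frac{\big|S_r(-\zeta+\theta\xi)-S_r(-\zeta)-s_r(\sqrt{1+\theta^2}-1)\big|}{\theta\sqrt r}.$$
The increment bound of Lemma~\ref{lem:dev}, applied to the matrix $(-\zeta,\xi)$, gives $\E\exp(\Xi_\theta^2/C)\le2n$. By the Jensen and Markov inequalities, $\E[\Xi_\theta\mid\zeta]\le C\sqrt{\log n}$ for all these $\theta$, with probability at least $1-C/n$.

For a unit vector $a\ge0$, put $d_r=a_r^\sharp-a^\sharp_{r+1}$. Then $H_a=\sum_rd_rS_r$ and $\sum_rd_r\sqrt r\le\sum_ra_r^\sharp/\sqrt r\le\sqrt{\log(en)}$. Therefore
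$$\theta\ip a\xi\le E(a)+H_a(-\zeta+\theta\xi)-H_a(-\zeta)\le E(a)+\frac{\theta^2}2\,\E_\xi H_a(\xi)+\theta\,\Xi_\theta\sqrt{\log(en)} .$$
With \eqref{eq:B}, this yields $\gw(\mathcal B_\theta)\le C(\theta D\sqrt N+\log n)$.

\paragraph{Step 4: Uniform control of the other features.} We compare sorted coordinates with their Gaussian means, in the spirit of \citet{bartl}. Let $\bar\xi=\E\xi^\sharp$ in dimension $p-1$, and set
$$F(x)=\|x^\sharp-\bar\xi\|_2+\Big(\sum_{j\in T}\big(|x_j|-\tfrac34\sqrt{\log p}\big)_+^2\Big)^{1/2}.$$
The function $F$ is $2$-Lipschitz. Its Gaussian mean is at most $C\sqrt{\log p}$, by Lemma~\ref{lem:scalar}(iii) and because the sum over $T$ has mean at most $kp^{-9/32}\le1$.

Condition on $\zeta$. For a fixed subset $\mathcal A$ of the unit sphere, Lemma~\ref{lem:dev} and Gaussian concentration at one point give
$$\sup_{a\in\mathcal A}F(G^Ta)\le C\big(\gw(\mathcal A)+\sqrt{\log p}\big)$$
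with probability at least $1-C/p^2$. Apply this to the whole sphere, to its subsets $\{\|a\|_1\le2^j\}$, and to the sets $\mathcal B_\theta$. Put
$$L=\log n+\sqrt{\log p},\qquad W(a)=\big(E(a)D\sqrt N\big)^{1/2}.$$
With probability at least $1-C/n$, the events of Steps 2 and 3 hold, and
\begin{align}
F(G^Ta)&\le C\big(\min\{\sqrt n,\ \|a\|_1\sqrt{\log n}\}+\sqrt{\log p}\big)&&\text{for all unit vectors }a,\label{eq:F1}\\
F(G^Ta)&\le C\big(W(a)+L\big)&&\text{for all }a\in\mathcal B.\label{eq:F2}
\end{align}
The rest of the proof is deterministic.

\paragraph{Step 5: Reduction to a count.} Let $M=\lceil\sqrt p\rceil\ge\max(n,k^2)$. Lemma~\ref{lem:scalar}(ii), with $p-1$ in place of $n$, gives $\bar\xi_{3M}\ge0.95\sqrt{\log p}$ for large $p$. Considering the ranks between $2M$ and $3M$ and using \eqref{eq:F1}, we find
$$(G^Ta)^\sharp_{2M}\ge\bar\xi_{3M}-F(G^Ta)/\sqrt M\ge0.9\sqrt{\log p}.$$
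So at least $M$ indices outside $T$ have $|g_j|\ge0.9\sqrt{\log p}$. By (b), every index below this level has $|h_j|\le\|h\|_2/\sqrt M\le\|h\|_2/k$. Let
$$J=\big\{j\in T:\ h_j\ne0,\ |g_j|\ge0.9\sqrt{\log p}\big\}.$$
Then $\ip{\mu'}h\le\delta(\sqrt{|J|}+1)\|h\|_2$, and $\delta\le b_1/4$ by \eqref{eq:params}. We may assume $m(\hat\beta)>D$, since otherwise there is nothing to prove. It now suffices to show that
\begin{equation}\label{eq:J}
\delta\sqrt{|J|}\le b_1/4 .
\end{equation}
Indeed, \eqref{eq:J} gives $\ip\mu{\hat\beta}\le D\beta_1+b_1\|h\|_2/2\le m_0\|\hat\beta\|_2$.

\paragraph{Case 1: $a\notin\mathcal B$.} Here $g_0>\|a\|_1/D$. By (c), every $j\in J$ has $|g_j|\ge\|a\|_1/(KD)$. Hence $\delta\|a\|_1\le|g_j|/12$ by \eqref{eq:params}. Also $\frac34\sqrt{\log p}\le\frac56|g_j|$, so that $|(G^Ta)_j|-\frac34\sqrt{\log p}\ge|g_j|/12$. By \eqref{eq:F1},
$$\sqrt{|J|}\,\max\Big\{\frac{\|a\|_1}{KD},\ 0.9\sqrt{\log p}\Big\}\le12F(G^Ta)\le C\big(\|a\|_1\sqrt{\log n}+\sqrt{\log p}\big).$$
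Thus $\sqrt{|J|}\le CK\log n$, and \eqref{eq:J} follows from \eqref{eq:params} for small $c_0$.

\paragraph{Case 2: $a\in\mathcal B$.} We claim that
\begin{equation}\label{eq:W}
W(a)\le C\big(b_1\sqrt N+L\big).
\end{equation}
For $b\ge1$ this follows from \eqref{eq:B}, so let $b<1$. The angle between $\mu$ and the first axis is $\arcsin(b/\Delta)\le\pi/6$. The angle between $\hat\beta$ and $\mu$ is smaller, because $m(\hat\beta)>D$. Hence $\beta_1>0$ and $\|h\|_2\le4b\beta_1/\Delta$.

Comparing $a$ with $a^\circ$ in (a) gives $\beta_1E(a)\le\ip{G^Ta^\circ}h-\ip{G^Ta}h$. The first term is at most $\ip{(G^Ta^\circ)^\sharp}{h^\sharp}$. For the second, (b) and $\|g-G^Ta\|_2=b\|a\|_1$ give
$$\ip{G^Ta}h\ge\ip{(G^Ta)^\sharp}{h^\sharp}-2b\|a\|_1\|h\|_2 .$$
It follows that
$$E(a)\le\frac{4b}\Delta\Big(F(G^Ta^\circ)+F(G^Ta)+2b\|a\|_1\Big).$$
Multiply by $D\sqrt N$, and use \eqref{eq:B}, \eqref{eq:F2} and $W(a^\circ)=0$:
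$$W(a)^2\le Cb\sqrt N\big(W(a)+L+b\sqrt N\big).$$
This quadratic inequality proves \eqref{eq:W}.

Finally, for small $\varepsilon$, \eqref{eq:params} and \eqref{eq:B} give $\delta\|a\|_1\le C\sqrt{\varepsilon\log p}\le0.05\sqrt{\log p}$. Every $j\in J$ thus has $|(G^Ta)_j|\ge0.85\sqrt{\log p}$, so $0.1\sqrt{|J|\log p}\le F(G^Ta)$. By \eqref{eq:F2}, \eqref{eq:W} and \eqref{eq:params},
$$\delta\sqrt{|J|}\le\frac{C\delta\,(b_1\sqrt N+L)}{\sqrt{\log p}}\le C(\sqrt\varepsilon+c_0)\,b_1 .$$
This is \eqref{eq:J} once $\varepsilon$ and $c_0$ are small enough.
\end{Proof}

\section{Proofs of Corollary~\ref{cor} and Propositions~\ref{prop:ridge} and~\ref{prop:flat}}\label{app:rest}

\subsection{Proof of Corollary~\ref{cor}}

\begin{Proof}
Write $R$, $m$ and $d$ for the values at $\hat\beta$.

(i) If $x\ge1$ and $z=x\log x$, then $x-1\asymp z/\log(e+z)$, as one checks separately for $x\le e$ and $x\ge e$. Take $x=R/R^*$, so that $z=\mathcal E(\hat\beta)/R^*$. The function $z/\log(e+z)$ is increasing, and it changes by a bounded factor when $z$ does. Both directions follow.

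(ii) For $m\ge0$, \eqref{eq:logratio} gives $\Delta^2d^2\asymp\log(R/R^*)$. The upper bound follows from $\log(R/R^*)\le\mathcal E(\hat\beta)/R^*$. For the lower bound, either $R\ge2R^*$ or $\log(R/R^*)\ge c\rho/(2R^*)$. Both suffice, since $\rho\le R^*$. If $m<0$, then $d^2>2$.

(iii) Let $u=\sqrt{2\log(1/\rho)}$. For the upper bound, (ii) settles the case $R^*\ge\sqrt\rho$. Otherwise $\Delta\to\infty$, and (i) gives $R\le R^*+C\rho\le C\exp(-\min(\Delta,u)^2/2)$. Lemma~\ref{lem:scalar}(i) then yields $m\ge\min(\Delta,u)-C$.

For the lower bound, we may assume $\Delta>u$ and $m\ge0$. By \eqref{eq:logratio}, $e^{-m^2/2}\ge R\ge c\rho/\Delta^2$. Hence $m\le u+C\sqrt{\log\Delta}$, and we divide by $\Delta$.
\end{Proof}

\subsection{Proof of Proposition~\ref{prop:ridge}}

\begin{Proof}
Let $\bar x=X^T\mathbf 1/n$, and let $\hat\mu$ minimize $\frac12\|\gamma-\bar x\|_2^2+\eta|\gamma|_S$. For large $\eta'$, all the margins of $\hat\mu/\eta'$ are below $1$. The hinge loss is linear there, so $\hat\beta=\hat\mu/\eta'$.

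Put $h=\hat\mu-\mu$. The optimality of $\hat\mu$ and Lemma~\ref{lem:slope}(ii) give
$$\|h\|_2^2\le\ip{\bar x-\mu}h+\eta\big(2\Lambda\|h\|_2-|h|_S\big).$$
By \eqref{eq:global} with $r=n$, $\ip{\bar x-\mu}h\le\eta|h|_S$. Thus $\|h\|_2^2\le8A_0^2\rho\le1$. It follows that $m(\hat\beta)>0$ and $\Delta^2-m(\hat\beta)^2\le\|h\|_2^2$. We conclude with \eqref{eq:logratio}.
\end{Proof}

\subsection{Proof of Proposition~\ref{prop:flat}}

\begin{Proof}
By sign symmetry, we may assume that $\mu$ is positive on its support $U$. Take $w$, $N$ and $\tau$ as in Appendix~\ref{app:upper}, and write $\lambda_j=\lambda_j^S$. If $\hat\beta=0$, then $N\ge n/2$ and $\Delta^2\le4\tau^2\Lambda^2\le16A^2\rho$, which is excluded. So $m(\hat\beta)>0$, and we rescale to $\hat\beta=v+h$ with $h\perp v$.

Let $I_r$ index the $r$ smallest entries of $Zv$, and let $z_i$ be the rows of $Z$. The projection of $\sum_{i\in I_r}z_i$ on $v^\perp$ is centered Gaussian, with coordinate variances at most $r$. With probability at least $1-C/p^2$, its sup norm is at most $3\lambda_1\sqrt r$ for every $r$. Evaluating $\Psi_w(v+h)$ at the permutation that is optimal for $v$, we get
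$$\tau\big(|v+h|_S-|v|_S\big)\le\Psi_w(v+h)-\Psi_w(v)\le3\lambda_1\|h\|_1\sum_rd_r\sqrt r\le3\lambda_1\tau\|h\|_1/A .$$

Next, let $P_j$ be the sum of the $j$ largest signed entries of $h_U$. This sequence is concave, vanishes at $j=0$ and $j=k$, and has maximum $\|h_U\|_1/2$. Hence $\sum_jP_j\ge k\|h_U\|_1/4$. Moreover, $\lambda_j-\lambda_{j+1}\ge1/(2k\lambda_1)$ for $j<k$. Assign the first $k$ weights to $U$ in decreasing order of $h$, and sum by parts:
$$|v+h|_S-|v|_S\ge\sum_{j<k}(\lambda_j-\lambda_{j+1})P_j+\|h_{U^c}\|_1\ge\frac{\|h\|_1}{8\lambda_1}.$$
Since $A>24\lambda_1^2$, the two displays force $h=0$.
\end{Proof}

\end{document}
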